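# Quantile Clipping Turns Private Logistic Regression into a Soft-Margin SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Private gradient descent is often run with a clipping threshold that follows a quantile of the per-sample gradient norms. AdaMix, for example, uses the 90th percentile on a small public set. We determine which classifier this rule learns in the large-sample limit. On non-separable data, where logistic regression has a finite solution, the weights can grow like $\hat W\log t$. Here $\hat W$ is the soft-margin $\nu$-SVM and $\nu$ is the fraction of gradients being clipped. For two classes this happens above a sharp critical fraction, and below it the weights stay bounded. For more classes, under a non-degeneracy condition, we locate the transition within a factor $\sqrt2$. In the divergent phase the cross-entropy tends to infinity, and a nearly separable task can be learned with error arbitrarily close to $\nu$. For two classes with well-spread features, a number of public examples polylogarithmic in the dimension suffices to set all the thresholds.

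## 1. Introduction

Training with differential privacy (DP) requires a bound on the influence of each example, usually enforced by clipping its gradient. Gradient norms change during training, so the threshold is often tied to one of their quantiles [2]. In AdaMix, Golatkar et al. [1] train a logistic model on normalized features and recompute this quantile on public data at every step. They describe the rule as a homotopy through Huberized losses. Their utility theorems concern a simplified algorithm that does not use it.

The rule creates a feedback loop. Fitting the easy examples lowers the threshold. A lower threshold weakens the pull of the misclassified examples, and that pull is what keeps the weights finite.

*Where does this homotopy end?*

We show that it can leave logistic regression altogether. Suppose the rule clips a fraction $\nu$ of the gradients. In a binary task, the threshold collapses as soon as some linear classifier has positive *average* margin on its worst $\nu$ fraction of the data. The weights then diverge along a support vector machine whose margin is violated by exactly a fraction $\nu$ of the population. The percentile thus acts as the regularization parameter of an SVM.

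A second difficulty is that the same few public examples are reused at every step, and there may be far fewer of them than features. Uniform convergence over all classifiers then says nothing. We show instead that all clipping schedules together can reach only a small set of classifiers.

Our contributions are: **(1)** we identify the limit of quantile-clipped private gradient descent and its phase transition (Thm. 4); **(2)** we derive the consequences for risk, accuracy and per-instance privacy (Sec. 4.2); **(3)** we reduce the public sample size needed for the thresholds from linear to polylogarithmic in the dimension (Thm. 8); **(4)** we describe the fixed points created by unclipped public gradients (Prop. 9).

## 2. Related Work

**Fixed clipping.** Song et al. [3] show that a fixed threshold Huberizes the loss of a convex generalized linear model, and that in general clipped gradients need not come from a convex objective. Chen et al. [4] study the resulting bias. Bu et al. [5] associate small thresholds with poor calibration. In our setting the threshold is part of the dynamics.

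**Adaptive clipping.** The quantile rule is due to Andrew et al. [2]. Merad and Gaïffas [6] analyze it for robust optimization. Shulgin and Richtárik [7] bound the gradient norm up to an irreducible bias term, assuming exact quantiles. Their bound does not identify the output or decide whether it stays bounded. Closest in phenomenon is the work of Zhao et al. [8], who show through experiments and a mean estimation example that adaptive thresholds can collapse and harm minority groups. For the logistic model we prove when collapse occurs, how fast it is, and which classifier results.

**Implicit bias.** On separable data, gradient descent diverges logarithmically along the hard-margin SVM [9]. On general data it diverges only along a direction that gives no example a negative margin [10]. Our distributions have no such direction, so the divergence is caused by clipping.

**Soft margins.** The $\nu$-SVM [11], its description by reduced convex hulls [12] and the multiclass margin [13] are classical. Boosting methods cap example weights in order to optimize a soft margin [14, 15]. We find that quantile clipping produces such a cap implicitly.

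**Analysis.** We pass to a differential inclusion, as in stochastic approximation [16], and use the classical principle that a non-expansive flow escapes along a minimum-norm velocity [17]. Our covering bound applies Maurey's sampling argument [18] to a trajectory. Amir et al. [19] also localize uniform convergence to the region visited by gradient descent, for a fixed loss. We allow the loss to change adaptively.

## 3. Method

**Notation.** An example $z=(x,y)$ has a unit feature vector $x\in\mathbb R^D$, $D\ge2$, and a label $y\in\{1,\dots,C\}$. Throughout, each class has probability $\pi_c>0$ and an everywhere positive density on the sphere. In particular, the data are not separable. We draw $n$ private examples $z_i$ and $k$ public examples $\tilde z_j$ independently from this distribution.

Adding one vector to every column of a weight matrix changes no prediction or loss gradient. We therefore project weights and noise onto $\mathcal H=\{W\in\mathbb R^{D\times C}:W\mathbf 1=0\}$, with the Frobenius norm. Let $\ell$ be the softmax cross-entropy, $\mathcal R(W)=\mathbb E\,\ell(W,z)$ the risk, and $h(W,z)=-\nabla_W\ell(W,z)$. The margin is
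$$m(W,z)=\min_{c\ne y}\langle W,A_c(z)\rangle,\qquad A_c(z)=x(e_y-e_c)^\top .$$
We write $m_\pm=\max(\pm m,0)$, and $b_\theta(W)$ for the $\theta$-quantile of $m(W,z)_+$.

### 3.1 Quantile clipping

Fix $\nu\in(0,1)$, a learning rate $\eta>0$, a weight decay $\lambda\ge0$ and a privacy parameter $\mu>0$. Let $\tau_t$ be the $\lceil\nu k\rceil$-th largest of the norms $\|h(W_t,\tilde z_j)\|$. For $0\le t<T$, set
$$W_{t+1}=W_t+\frac\eta n\Big(\sum_{j=1}^k h(W_t,\tilde z_j)+\sum_{i=1}^n\operatorname{clip}_{\tau_t}h(W_t,z_i)+\sigma\tau_t\xi_t-\lambda W_t\Big).\tag{1}$$
Here $\operatorname{clip}_\tau h=h\min(1,\tau/\|h\|)$, the $\xi_t$ are independent standard Gaussians, and $\sigma=\sqrt T/\mu$. With $\eta/n$ treated as a public hyperparameter, the run is $\mu$-Gaussian DP [20]. For $\nu=0.1$, this is the AdaMix update without subspace projection.

**Definition 1 (Accurate threshold).** A threshold $\tau>0$ is $\Delta$*-accurate* at $W$ if
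$$\Pr(\|h(W,z)\|\ge\tau)\ge\nu-\Delta\quad\text{and}\quad\Pr(\|h(W,z)\|>\tau)\le\nu+\Delta.$$

### 3.2 The soft-margin SVM

The reduced convex hull of the data is the compact convex set
$$K_\nu=\Big\{\mathbb E\sum_{c\ne y}p_c(z)A_c(z):\ p_c\ge0,\ \sum_{c\neq y}p_c\le1,\ \mathbb E\sum_{c\neq y}p_c\ge\nu\Big\}.$$
It defines the concave soft margin
$$\Psi_\nu(W)=\min_{V\in K_\nu}\langle W,V\rangle=\min_{0\le p\le1,\ \mathbb Ep\ge\nu}\mathbb E[p\,m]=\max_{b\ge0}\big\{\nu b-\mathbb E(b-m)_+\big\}.\tag{2}$$

**Definition 2 (Critical fraction and $\nu$-SVM).** Let $\nu_0=\max\{\nu\in[0,1]:0\in K_\nu\}$. For $\nu>\nu_0$, let $V^*$ be the point of $K_\nu$ nearest the origin, and set
$$\gamma=\|V^*\|,\qquad b^*=b_\nu(V^*),\qquad \hat W=V^*/b^*.$$

Thus $\nu>\nu_0$ exactly when some classifier has positive mean margin on its worst $\nu$ fraction. The matrix $V^*$ minimizes the $\nu$-SVM objective $\frac12\|W\|^2-\Psi_\nu(W)$. Its rescaling $\hat W$ minimizes $\frac{b^*}2\|W\|^2+\mathbb E(1-m)_+$ and satisfies $\Pr(m(\hat W,z)<1)=\nu$.

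With several classes, Euclidean clipping gives extra weight to examples whose wrong classes tie. This weight is at most
$$\omega=\sqrt{2(C-1)/C}\in[1,\sqrt2).$$
The following condition will prevent ties from persisting.

**Definition 3 (Resolvable classes).** Classes $c\ne c'$ are *resolvable* if $\pi_c+\pi_{c'}\ge\nu$, or if some $v\in\mathbb R^D$ satisfies
$$\mathbb E[f_+-2f_-]>\sup_{\Pr(B)\le\nu}\mathbb E\big[|v^\top x|\,\mathbf 1_B\,\mathbf 1\{y\ne c,c'\}\big],\tag{3}$$
where $f=v^\top x\,(\mathbf 1\{y=c\}-\mathbf 1\{y=c'\})$.

The first alternative covers all binary tasks, and balanced tasks with up to 20 classes when $\nu=0.1$. The second covers any number of classes that are sufficiently concentrated around linearly independent centers. To see this, choose $v$ with values $1$ and $-1$ on the two centers and $0$ on the others.

## 4. Results

**Setting.** Unless stated otherwise, the distribution and $\nu,\eta,\lambda,\mu$ are fixed, while
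$$k\to\infty,\qquad T\to\infty,\qquad Tk/n\to0.\tag{4}$$
As in the asymptotic analysis of [1], the public set is a vanishing fraction of the data. Limits and $o(\cdot)$, $O(\cdot)$ terms are in probability. All proofs are in the Appendix.

### 4.1 The limit of training

**Theorem 4 (Phase transition and SVM limit).**

**(a)** *Suppose $\nu>\omega\nu_0$, all pairs of classes are resolvable, and $\|W_0\|=o(\log T)$. Then*
$$\max_{t\le T}\big\|W_t-\hat W\log(1+t)\big\|=o(\log T),$$
*and $\tau_t=(1+t)^{-1}T^{o(1)}$ uniformly in $t<T$.*

**(b)** *Suppose $\nu<\nu_0/\omega$ and $\|W_0\|=O(1)$. Then $\max_{t\le T}\|W_t\|=O(1)$ and $\max_{t<T}1/\tau_t=O(1)$.*

*For two classes, $\omega=1$ and resolvability is automatic, so the transition is exactly at $\nu_0$.*

The learning rate is arbitrary, and $W_0$ may depend on the public data. The proof uses the thresholds only through their $o(1)$-accuracy, so it also covers exact population quantiles.

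**An example.** Take two equally likely classes with densities proportional to $\exp(\pm\rho\sqrt D\,u^\top x)$, where $\|u\|=1$. The logistic model is well specified. By symmetry and concavity, $\Psi_\nu$ is positive somewhere only if it is positive at the Bayes classifier. As $D\to\infty$, the rescaled Bayes margin tends to $N(\rho,1)$. The critical signal therefore tends to $\Phi'(\Phi^{-1}(\nu))/\nu$, where $\Phi$ is the normal CDF.

| Clipping rule | Critical $\rho$ | Weights diverge when the Bayes error is below |
|---|---|---|
| 90th percentile [1] | 1.755 | 3.96% |
| Median [2] | 0.798 | 21.2% |

### 4.2 Effect on predictions and on individual samples

**Corollary 5 (Overconfidence).** *Under the hypotheses of Thm. 4(a),*
$$\mathcal R(W_T)/\log T\to\mathbb E\,m(\hat W,z)_->0,$$
*and the test error tends to $\Pr(m(\hat W,z)\le0)<\nu$.*

Golatkar et al. recommend spending a fixed privacy budget on more steps with more noise. In the divergent phase, this sends the cross-entropy to infinity. Accuracy can also suffer, because the bound $\nu$ is tight.

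**Proposition 6 (Loss of a subpopulation).** *For every $0<\epsilon<\nu/2$ there is a binary distribution with $D=3$ and $\nu>\nu_0$ on which the minimizer of $\mathcal R$ has error below $\epsilon$, while $\hat W$ has error above $\nu-2\epsilon$.*

Building on [21], Golatkar et al. score the privacy loss of an example along the realized trajectory by
$$\mu(z)^2=\sigma^{-2}\sum_{t<T}\min\big(1,\|h(W_t,z)\|/\tau_t\big)^2.$$
The SVM margin determines this score.

**Corollary 7 (Per-instance scores).** *Under the hypotheses of Thm. 4(a), fix $z$ and let $\hat m=m(\hat W,z)$. If $\hat m<1$, then $\mu(z)\to\mu$. If $\hat m>1$, then*
$$\mu(z)=T^{-\min(\hat m-1,\,1/2)+o(1)}.$$

Hence exactly a fraction $\nu$ of the population uses the full budget, and the rest use a polynomially vanishing part of it.

### 4.3 Size of the public set

VC bounds make the thresholds accurate once $k\gtrsim D$. When margins have their natural size $D^{-1/2}$, norm-based margin bounds need the same number. Far fewer examples are enough.

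**Theorem 8 (Polylogarithmically many public examples).** *Let $C=2$, $W_0=0$, $\nu>\nu_0$ and $L\ge1$. Suppose $\gamma\ge1/(L\sqrt D)$. Suppose also that, for every unit $U\in\mathcal H$, the variable $Z=\sqrt D\,m(U,z)$ has density at most $L$ and satisfies $\mathbb E\,e^{Z^2/L^2}\le2$.*

*There are $c_0,\Delta_0>0$, depending only on $L,\nu,\eta$, with the following property. Fix $0<\Delta\le\Delta_0$, $0<\beta<1/2$ and*
$$k\ge c_0\left(\frac{\log^3(2D)}{\Delta^4}+\frac{\log(1/\beta)}{\Delta^2}\right).$$
*Outside an event of probability $\beta$ over the public set, the following holds with probability tending to one as $T\to\infty$ and $T/n\to0$. Every $\tau_t$ is $\Delta$-accurate at $W_t$, and*
$$\left\|\frac{W_T}{\|W_T\|}-\frac{\hat W}{\|\hat W\|}\right\|\le3L^2\Delta\sqrt{\log(2/\Delta)}.$$

The hypotheses have the scaling of the example in Sec. 4.1. The required $k$ does not depend on the number of steps, and no noise is added to the public quantile.

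**Unclipped public gradients.** Update (1) does not clip the public gradients. Under (4) they are negligible, but in much longer runs they can balance the private term. The resulting fixed points still diverge as the private set grows.

**Proposition 9 (Fixed points).** *Let $C=2$, $\lambda=0$, $\nu>\nu_0$, $k\to\infty$ and $k/n\to0$. With probability tending to one, update (1) without noise has a fixed point. Every choice of fixed points $W$ satisfies $b_\nu(W)/\log(n/k)\to1$, and $W/\|W\|$ approaches the set of unit maximizers of $\Psi_\nu(U)/\mathbb E\,m(U,z)_-$.*

## 5. Discussion

Quantile clipping is usually regarded as a way of tuning the scale of the noise. For logistic models, it also selects the objective being optimized.

**Limitations.** The results are asymptotic in $n$ and $T$, the divergence is only logarithmic, and we report no experiments. The experiments of [1] lie outside regime (4). We omit subspace projection and domain shift. For $C>2$, we leave open the window $\nu_0/\omega\le\nu\le\omega\nu_0$ and the limit for unresolvable classes. Thm. 8 starts from zero and does not cover pre-training on the same public examples. Prop. 9 describes fixed points but does not prove convergence to them.

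**Conclusions.** On sufficiently easy tasks, clipping the largest 10% of gradients trains the SVM that lets 10% of the data violate its margin. Its scores should not be read as probabilities. The percentile should be chosen with the size of the smallest important subpopulation in mind.

## References

[1] A. Golatkar, A. Achille, Y.-X. Wang, A. Roth, M. Kearns, S. Soatto. Mixed differential privacy in computer vision. CVPR, 2022.

[2] G. Andrew, O. Thakkar, H. B. McMahan, S. Ramaswamy. Differentially private learning with adaptive clipping. NeurIPS, 2021.

[3] S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.

[4] X. Chen, Z. S. Wu, M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. NeurIPS, 2020.

[5] Z. Bu, H. Wang, Z. Dai, Q. Long. On the convergence and calibration of deep learning with differential privacy. TMLR, 2023.

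[6] I. Merad, S. Gaïffas. Robust stochastic optimization via gradient quantile clipping. arXiv:2309.17316.

[7] E. Shulgin, P. Richtárik. On the convergence of DP-SGD with adaptive clipping. arXiv:2412.19916.

[8] L. Zhao, A. Rehn, M. A. Heikkilä, R. Tajeddine, A. Honkela. Mitigating disparate impact of differentially private learning through bounded adaptive clipping. TMLR, 2026.

[9] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.

[10] Z. Ji, M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300.

[11] B. Schölkopf, A. Smola, R. Williamson, P. Bartlett. New support vector algorithms. Neural Computation, 2000.

[12] D. Crisp, C. Burges. A geometric interpretation of ν-SVM classifiers. NIPS, 1999.

[13] K. Crammer, Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. JMLR, 2001.

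[14] M. Warmuth, K. Glocer, G. Rätsch. Boosting algorithms for maximizing the soft margin. NIPS, 2007.

[15] S. Shalev-Shwartz, Y. Singer. On the equivalence of weak learnability and linear separability. Machine Learning, 2010.

[16] M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. SIAM J. Control Optim., 2005.

[17] A. Pazy. Asymptotic behavior of contractions in Hilbert space. Israel J. Math., 1971.

[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[19] I. Amir, R. Livni, N. Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. arXiv:2202.13328.

[20] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.

[21] Y.-X. Wang. Per-instance differential privacy. J. Privacy and Confidentiality, 2019.

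[22] A. Macintyre, E. Sontag. Finiteness results for sigmoidal "neural" networks. STOC, 1993.

[23] M. Mohri, A. Rostamizadeh, A. Talwalkar. Foundations of Machine Learning, 2nd ed. MIT Press, 2018.

## A. Basic facts

**Margins.** Hyperplanes have probability zero. Hence $m(W,z)$ has no positive atom, and no atom at all if the columns of $W$ are distinct. Positivity of the densities gives $\mathbb E\,m_->0$ for every $W\ne0$.

On each class, $m_+$ is continuous on the connected sphere and vanishes somewhere. Its law is therefore supported on an interval containing $0$. It follows that $b_\theta(W)$ is unique and continuous in $\theta\in(0,1)$. It is also positively homogeneous and $\sqrt2$-Lipschitz in $W$. If $b_\theta>0$, then $\Pr(m\le0)<\Pr(m\le b_\theta)=\theta$.

For feasible $p$ and $b\ge0$ in (2), we have $\mathbb E[pm]\ge\nu b-\mathbb E(b-m)_+$. Equality holds for $b=b_\nu$ and $p=\mathbf 1\{m\le b\}$. This proves (2), and also
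$$\Psi_\nu=\mathbb E[m\mathbf 1\{m\le b_\nu\}]\le\nu b_\nu,\qquad \Psi_{\nu'}\ge\Psi_\nu+(\nu'-\nu)b_\nu.\tag{5}$$

Write $K=K_\nu$, $\Psi=\Psi_\nu$ and $\partial\Psi(W)=\{V\in K:\langle W,V\rangle=\Psi(W)\}$. The nearest-point property gives $\langle V^*,V-V^*\rangle\ge0$ for $V\in K$. Thus $\Psi(V^*)=\gamma^2$, and $b^*>0$ by (5). It also gives
$$\langle W-sV^*,V-V^*\rangle\le0\qquad\text{for }V\in\partial\Psi(W),\ s\ge0.\tag{6}$$

**Clipped gradients.** Let $r$ be the total softmax probability of the wrong classes, and $q$ the softmax distribution conditioned on them, with $q_y=0$. Then $h=r\,x(e_y-q)^\top$, so $\|h\|=r\sqrt{1+\|q\|^2}\le\sqrt2$. Since $\frac12e^{-m_+}\le r\le Ce^{-m_+}$,
$$\big|\log(1/\|h\|)-m_+\big|\le\log(2C).\tag{7}$$
Consequently, for $\Delta<\min(\nu,1-\nu)$, a $\Delta$-accurate threshold satisfies $\tau\le\sqrt2$ and
$$b_{\nu-\Delta}(W)-\log(2C)\le\log(1/\tau)\le b_{\nu+\Delta}(W)+\log(2C).\tag{8}$$

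Define the normalized drift
$$g(W,\tau)=\frac{\sqrt2}\tau\,\mathbb E\operatorname{clip}_\tau h=\mathbb E\Big[\alpha\sum_cq_cA_c\Big],\qquad\alpha=\min\Big(\frac{\sqrt2\,r}\tau,\sqrt{\frac2{1+\|q\|^2}}\Big).$$
Then $\|g\|\le\sqrt2$ and $0\le\alpha\le\omega$, and $\alpha\ge1$ whenever $\|h\|\ge\tau$.

For $C=2$, write $A$ for the single matrix $A_c$, and set
$$\chi(\Delta)=\sup\{\|\mathbb E[pA]\|:0\le p\le1,\ \mathbb Ep\le\Delta\}.$$
This function is continuous. An accurate threshold has $\mathbb E\alpha\ge\nu-\Delta$, so adding the missing mass shows
$$\operatorname{dist}(g(W,\tau),K)\le\chi(\Delta).\tag{9}$$

We use the following standard results. Here $P_k$ is the empirical measure of $k$ independent draws from $P$, and the $\epsilon_j$ are independent random signs.

**Lemma 10 ([22, 23]).**

(a) *A family of sets defined by a fixed first-order formula in $+,\times,\exp,<$ with real parameters has finite VC dimension. Hence $\sup_B|P_k(B)-P(B)|\to0$ in probability over such a family.*

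(b) *Let $\phi:\mathbb R\to[0,1]$ be $1/\theta$-Lipschitz and $\mathcal F$ a class of real functions. With probability at least $1-\beta$,*
$$\sup_{f\in\mathcal F}|(P_k-P)\phi(f)|\le\frac2\theta\,\mathbb E\sup_{f\in\mathcal F}\frac1k\sum_j\epsilon_jf(\tilde z_j)+\sqrt{\frac{\log(2/\beta)}{2k}}.$$

(c) *The expected maximum of $M$ centered sub-Gaussian variables with parameter $s$ is at most $s\sqrt{2\log M}$.*

By (a), the public quantile is $o(1)$-accurate at all $W$ simultaneously as $k\to\infty$. Let $\hat g$ be the version of $g$ computed on the private sample. Applying (a) to the level sets of the bounded entries of $\tau^{-1}\operatorname{clip}_\tau h$ gives $\sup_{W,\tau}\|\hat g-g\|\to0$. In the same way, the public average of $h$ converges uniformly in $W$.

## B. Proofs of the technical results

### B.1 The limiting dynamics

Put $a_t=\eta\tau_t/\sqrt2\le\eta$, $S_t=\sum_{j<t}a_j$ and $g_t=g(W_t,\tau_t)$.

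**Lemma 11 (Remainder).** *If $Tk/n\to0$, then $W_{t+1}=W_t+a_tg_t+R_t$, where for some $\varepsilon\to0$ in probability,*
$$\sum_{j<t}\|R_j\|\le\varepsilon\,(1+\|W_0\|+S_t)\qquad\text{for all }t\le T.$$

*Proof.* By (1), $R_t=a_tu_t+v_t-(\eta\lambda/n)W_t$. The public term satisfies $\|v_t\|\le\sqrt2\eta k/n$, and
$$u_t=(\hat g-g)(W_t,\tau_t)+\sqrt2\sigma\xi_t/n.$$
Since $\max_t\sigma\|\xi_t\|/n=O(\sqrt{T\log(2T)}/n)$, we have $\max_t\|u_t\|\to0$.

Let $M_t=\max_{j\le t}\|W_j\|$. Then $\sum_{j<t}\|R_j\|\le o(1)(S_t+1+M_t)$, uniformly in $t$. Substitute $M_t\le\|W_0\|+\sqrt2S_t+\sum_{j<t}\|R_j\|$ and rearrange. ∎

Convergence in probability can be checked along almost surely convergent subsequences. We therefore treat all these vanishing quantities as deterministic from now on.

Let $\Gamma_\Delta(w)$ be the set of limits of $g(W^j,\tau^j)$ over sequences in which $\Lambda_j\to\infty$, $W^j/\Lambda_j\to w$, and $\tau^j$ is $(\Delta+o(1))$-accurate at $W^j$.

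**Lemma 12 (Drift at infinity).** *Let $V\in\Gamma_0(w)$ and $b=b_\nu(w)$.*

(i) *$V\in\omega K_{\nu/\omega}$.*

(ii) *$\langle w,V\rangle\le\Psi(w)+(\omega-1)\nu b$.*

(iii) *If the columns of $w$ are distinct, then $V\in\partial\Psi(w)$.*

(iv) *If $b>0$ and $we_c=we_{c'}$ for a resolvable pair, then $v^\top V(e_c-e_{c'})\ge\kappa$, where $v$ and $\kappa>0$ depend only on the pair.*

*Moreover:*

(v) *If $C=2$, every $V\in\Gamma_\Delta(w)$ is within $\chi(\Delta)$ of $\partial\Psi(w)$.*

*Proof.* By (8), along a subsequence
$$\log(1/\tau^j)/\Lambda_j\to b'\in[b_{\nu-\Delta}(w),b_{\nu+\Delta}(w)].$$
When $\Delta=0$, we have $b'=b$. Fix $z$ and write $m=m(w,z)$. The distributions $q^j$ concentrate on the classes attaining $m$. By (7):

- If $m>b'$, then $\|h^j\|/\tau^j\to0$, so $\alpha^j\to0$.
- If $m<b'$ and $b'>0$, the example is eventually clipped, so $\alpha^j\ge1$.
- If $m<b'=0$, then $r^j\to1$. Since $\tau^j\le\sqrt2$, we get $\liminf\alpha^j\ge1$.

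(i) The weights $\alpha^jq^j_c/\omega$ sum to at most one and have total mass at least $\nu/\omega-o(1)$. Add the missing mass and use closedness.

(ii) Fatou's lemma gives $\langle w,V\rangle\le\omega\,\mathbb E[m\mathbf 1\{0<m<b\}]-\mathbb E\,m_-$. Now apply (5).

(iii) Almost surely, a unique class $c(z)$ attains $m$, and $m\ne b$. Hence $q^j\to e_{c(z)}$ and $\alpha^j\to\mathbf 1\{m<b\}$. So $V=\mathbb E[\mathbf 1\{m\le b\}A_{c(z)}]$, which lies in $\partial\Psi(w)$.

(iv) All examples of classes $c,c'$ have $m\le0$, so $\pi_c+\pi_{c'}<\nu$. Thus (3) holds for some $v$; let $\kappa$ be its slack. The integrand of $v^\top g(W^j,\tau^j)(e_c-e_{c'})$ is
$$\alpha^j\,(v^\top x)\,(e_y-q^j)^\top(e_c-e_{c'}).$$
For $y\in\{c,c'\}$, this is eventually $f$ times a factor in $[1,2]$, because $\alpha^j\ge1$ and $\alpha^j\|e_y-q^j\|\le\sqrt2$. For other $y$, its absolute value is at most $\alpha^j\|q^j\||v^\top x|\le|v^\top x|$. It also tends to zero outside $\{m\le b\}$, an event of probability $\nu$. Fatou's lemma finishes the argument.

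(v) For $w=0$, use (9) and $\partial\Psi(0)=K$. Otherwise $V=\mathbb E[\mathbf 1\{m<b'\}A]$, as in (iii). Since $\Pr(m<b_\theta)=\max(\theta,\Pr(m<0))$, the nested events $\{m<b'\}$ and $\{m<b\}$ differ by probability at most $\Delta$. ∎

**Lemma 13 (Scaling limit).** *Consider runs satisfying Lemma 11 whose thresholds are uniformly $(\Delta+o(1))$-accurate. Let $\Lambda\to\infty$ and $t^*\le T$ satisfy $\|W_0\|=o(\Lambda)$ and $S_{t^*}=O(\Lambda)$. Interpolate the points $(S_t/\Lambda,W_t/\Lambda)$, $t\le t^*$, linearly, and keep the curve constant afterwards.*

*Every subsequence has a further subsequence on which $S_{t^*}/\Lambda\to s^*$ and the curves converge uniformly to a Lipschitz curve $w$ with*
$$w(0)=0,\qquad\dot w(s)\in\overline{\operatorname{conv}}\,\Gamma_\Delta(w(s))\quad\text{for a.e. }s\in[0,s^*].$$

*Proof.* By Lemma 11, the curve is uniformly within $o(1)$ of the interpolation of $\Lambda^{-1}\sum_{j<t}a_jg_j$, which is $\sqrt2$-Lipschitz. Arzelà–Ascoli gives the limit.

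Fix $s<s^*$ and $\delta>0$. There is $\delta'>0$ such that, in all sufficiently late runs, every $g_t$ with $t<t^*$ and $|S_t/\Lambda-s|\le\delta'$ is within $\delta$ of $\Gamma_\Delta(w(s))$. Otherwise a diagonal subsequence would give an element of this set at distance at least $\delta$ from it.

Since $\max_t a_t/\Lambda\to0$, short difference quotients of $w$ at $s$ are limits of averages of such $g_t$. Let $\delta\to0$. ∎

The conclusions of Lemma 12 are closed convex conditions on $V$, so they also hold for $\dot w$.

### B.2 The phase transition

*Proof of Theorem 4(a).* Let $\Lambda=\log T$. Let $t^*$ be the first $t\le T$ with $b^*S_t\ge2\Lambda$, or $T$ if there is none. Take any limit $w$ from Lemma 13 with $\Delta=0$.

*Step 1: ties do not persist.* The Lipschitz function $w(s)(e_c-e_{c'})$ has derivative zero almost everywhere on its zero set. By Lemma 12(iv), the columns of $w(s)$ are therefore distinct for almost every $s$ with $b_\nu(w(s))>0$. At these times, $\dot w\in\partial\Psi(w)$ by (iii).

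*Step 2: the soft margin is positive.* Step 1, together with (ii) at times when $b_\nu=0$, gives
$$\tfrac12\tfrac d{ds}\|w\|^2\le\Psi(w)\quad\text{a.e.}$$
By (i), $w(s)\in s\omega K_{\nu/\omega}$. This set excludes $0$ for $s>0$, since $\nu/\omega>\nu_0$. Hence every interval $(0,s)$ contains a point where $\Psi(w)>0$.

Where $\Psi(w)>0$, we have $b_\nu(w)>0$ by (5), so $\dot w\in\partial\Psi(w)$ almost everywhere. At such a time $s$, the function
$$s'\mapsto\langle w(s'),\dot w(s)\rangle-\Psi(w(s'))$$
is nonnegative and vanishes at $s$. It follows that $(\Psi\circ w)'=\|\dot w\|^2\ge0$ almost everywhere on $\{\Psi(w)>0\}$. Therefore $\Psi(w)>0$ on all of $(0,s^*]$.

*Step 3: the curve is a ray.* Now $\dot w\in\partial\Psi(w)$ almost everywhere. By (6), $\|w(s)-sV^*\|^2$ is non-increasing, so $w(s)=sV^*$. This holds for every limit curve, and hence
$$\max_{t\le t^*}\|W_t-S_tV^*\|=o(\Lambda).$$

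*Step 4: change of time.* By (8) and Step 3, $\log(1/\tau_t)=b^*S_t+o(\Lambda)$ uniformly for $t<t^*$. Since $a_t\le\eta$, the difference $e^{b^*S_{t+1}}-e^{b^*S_t}$ is within constant factors of $\tau_te^{b^*S_t}=T^{o(1)}$. Summing gives
$$b^*S_t=\log(1+t)+o(\Lambda)\qquad\text{uniformly for }t\le t^*.$$
Thus $t^*=T$ eventually, and both claims follow. Since $s^*=1/b^*>0$, Step 1 also shows that $\hat W$ has distinct columns. ∎

*Proof of Theorem 4(b).* Let $F=\Psi+(\omega-1)\nu b_\nu$ and $\|w\|=1$. If $b_\nu(w)=0$, then $F(w)=-\mathbb E\,m_-<0$. Otherwise (5) and $\Psi_{\nu_0}\le0$ give
$$F(w)\le-(\nu_0-\omega\nu)\,b_\nu(w)<0.$$
By continuity, $F\le-3\kappa$ on the unit sphere for some $\kappa\in(0,1)$. Lemma 12(ii) and compactness then give $B,\Delta_1>0$ such that $\langle W,g(W,\tau)\rangle\le-2\kappa\|W\|$ whenever $\|W\|\ge B$ and $\tau$ is $\Delta_1$-accurate. We may take $B\ge9\eta/\kappa$.

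Eventually all thresholds are $\Delta_1$-accurate, all $\|u_t\|\le\kappa$, and $\eta\lambda/n\le1/2$. For $\|W_t\|\ge B$,
$$\|(1-\eta\lambda/n)W_t+a_t(g_t+u_t)\|^2\le\|W_t\|^2-a_t\kappa\|W_t\|+9a_t^2\le\|W_t\|^2.$$
So in all cases $\|W_{t+1}\|\le\max(\|W_t\|,B+3\eta)+\|v_t\|$. Since $\sum_t\|v_t\|\to0$, the weights are bounded. The bound on $1/\tau_t$ follows from (7). ∎

### B.3 Consequences

*Proof of Corollary 5.* The first claim follows from $m_-\le\ell\le m_-+\log C$ and $W_T/\log T\to\hat W$. The error converges because $\hat W$ has distinct columns, so its margin has no atom at zero. The limit is below $\nu$ because $b_\nu(\hat W)=1>0$. ∎

*Proof of Proposition 6.* Write $A=\zeta(e_1-e_2)^\top$, where $\zeta=\pm x$ is the signed feature. Take the label uniform and independent of $\zeta$. We begin with a discrete law, for which $K$ and $\Psi$ still make sense. With $\delta=\epsilon/2$, give mass $(\nu-\epsilon)/2$ to each of
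$$\zeta_\pm=(-\delta,\ \delta,\ \pm\sqrt{1-2\delta^2}),$$
and the remaining mass to $\zeta_0=(1,0,0)$. The vector $(1,2,0)$ separates these data.

Let $v=\epsilon\zeta_0+(\nu-\epsilon)(-\delta,\delta,0)$ and $V=v(e_1-e_2)^\top\in K$. Then
$$v^\top\zeta_\pm=\delta\epsilon(\nu-\epsilon-1)<0,\qquad v^\top\zeta_0=\epsilon-(\nu-\epsilon)\delta>0.$$
The weights defining $V$ thus select its own lowest $\nu$ fraction of margins, including all negative ones. So $\Psi(V)=\|V\|^2$, which means $V=V^*$. Its error is $\nu-\epsilon$.

Now take variables with positive densities on the sphere that converge almost surely to $\zeta$. Their soft margins converge uniformly on bounded sets. The unique minimizers of $\frac12\|W\|^2-\Psi$, which have norm at most $\sqrt2$, therefore converge to $V\ne0$. Hence $\nu>\nu_0$ eventually, and the SVM errors tend to $\nu-\epsilon$.

A fixed large multiple of the separator eventually has risk below $\epsilon\log2$. Error is at most risk divided by $\log2$, so the risk minimizer has error below $\epsilon$. ∎

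*Proof of Corollary 7.* By (7) and Thm. 4(a), uniformly in $t$,
$$\|h(W_t,z)\|/\tau_t=(1+t)^{1-\hat m_+}\,T^{o(1)}.$$
If $\hat m<1$, this eventually exceeds one for all $t\ge\sqrt T$, so $\mu(z)\to\mu$. If $\hat m>1$, then
$$\mu(z)^2=T^{-1+o(1)}\sum_{t<T}(1+t)^{-2(\hat m-1)}=T^{-\min(2(\hat m-1),\,1)+o(1)}.\qquad∎$$

### B.4 Reusing a small public set

Assume the hypotheses of Thm. 8 and put $G=L/\sqrt D$. Then $\mathbb E\langle U,A\rangle^2\le G^2\|U\|^2$, so $\|\mathbb E[pA]\|\le G$ whenever $|p|\le1$. Jensen's inequality under the weights $p/\mathbb Ep$ gives $\mathbb E[p|Z|]\le L\,\mathbb Ep\,\sqrt{\log(2/\mathbb Ep)}$ for $0\le p\le 1$. Hence
$$\chi(\Delta)\le G\Delta\sqrt{\log(2/\Delta)}.\tag{10}$$
Choose $\Delta_0\le\min(\nu,1-\nu)/2$ with $L^2\Delta_0\sqrt{\log(2/\Delta_0)}\le1/2$. Then $\chi(\Delta)\le\gamma/2$ for $\Delta\le\Delta_0$.

Let $\mathcal X$ be the set of endpoints $X(1)$ of all absolutely continuous solutions of
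$$\dot X(s)=\mathbb E\big[\varphi_s(\langle X(s),A\rangle)A\big],\qquad X(0)=0.$$
Here $s\mapsto\varphi_s$ is any piecewise constant family of non-increasing functions $\mathbb R\to[0,1]$. These are gradient flows under arbitrary schedules of convex, non-increasing, 1-Lipschitz margin losses. The set $\mathcal X$ does not depend on either sample.

**Lemma 14 (The reachable set is small).** *For every integer $N\ge1$, the set $\mathcal X$ is covered by at most $(3N/G+3)^N$ balls of radius $4G/\sqrt N$.*

*Proof.* Fix a solution $X$. Let $\delta=G^2/N$ and $\tilde\varphi_s(u)=\varphi_s(\delta\lfloor u/\delta\rfloor)$. Monotonicity gives
$$(u-u')\big(\varphi_s(u)-\tilde\varphi_s(u')\big)\le\delta.\tag{11}$$
For $0\le i<N$, independently draw $s_i$ uniformly from $I_i=[i/N,(i+1)/N]$ and $\upsilon_i$ uniformly from $[0,1]$. Define
$$Y_0=0,\qquad Y_{i+1}=Y_i+\tfrac1N\,\mathbb E_z\big[\mathbf 1\{\tilde\varphi_{s_i}(\langle Y_i,A\rangle)\ge\upsilon_i\}A\big].$$

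We have $\|Y_i\|\le G$, so all margins lie in $[-\sqrt2G,\sqrt2G]$. On this interval, each indicator is non-increasing and constant on grid cells. There are at most $3N/G+3$ such functions. Thus $Y_N$ lies in a fixed set of at most $(3N/G+3)^N$ points, whatever the schedule.

Put $d_i=X(i/N)-Y_i$, so that $\|d_{i+1}-d_i\|\le2G/N$. Conditionally on $Y_i$, the mean of this increment is
$$\int_{I_i}\mathbb E_z\Big[\big(\varphi_s(\langle X(s),A\rangle)-\tilde\varphi_s(\langle Y_i,A\rangle)\big)A\Big]ds.$$
The integrand has norm at most $2G$. By (11), its inner product with $X(s)-Y_i$ is at most $\delta$. Since $\|X(s)-X(i/N)\|\le G/N$, we obtain
$$\mathbb E\langle d_i,d_{i+1}-d_i\rangle\le3G^2/N^2.$$
Therefore $\mathbb E\|d_{i+1}\|^2\le\mathbb E\|d_i\|^2+10G^2/N^2$, and some realization has $\|d_N\|^2\le10G^2/N$. ∎

Let $\mathcal X'$ be the closed $\eta G^3$-neighborhood of $\mathcal X$.

**Lemma 15 (Simultaneous accuracy).** *For $k$ as in Thm. 8, with probability at least $1-\beta$ the public quantile is $\Delta$-accurate at $SX$ for all $S>0$ and all $X\in\mathcal X'$ with $\|X\|\ge\gamma/4$.*

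*Proof.* Implicit constants depend only on $L,\nu,\eta$. Let $Q=k^{-1}\sum_j\epsilon_jA(\tilde z_j)$. Each $\langle U,Q\rangle$ is centered and sub-Gaussian with parameter $O(G\|U\|/\sqrt k)$. Also $\mathbb E\|Q\|\le\sqrt{2/k}$.

Chain from $0$ through the covers of Lemma 14 with $N=4^i$, for $1\le i\le\lceil\log_4D\rceil$. At level $i$, the links have norm at most $12G2^{-i}$, and their number has logarithm $O(4^i\log(2D))$. By Lemma 10(c), each level contributes $O(G^2\sqrt{\log(2D)/k})$. Every point of $\mathcal X'$ is within $4G/\sqrt D+\eta G^3=O(1/D)$ of a center of the last cover. Hence
$$\mathbb E\sup_{X\in\mathcal X'}\langle X,Q\rangle=O\Big(\frac{\log^{3/2}(2D)}{D\sqrt k}\Big).$$

Take $X$ as in the statement and write $m=\langle X,A\rangle$. The density of $m$ is at most $4L^2D$. So an interval of length $\theta=\Delta/(16L^2D)$ has probability at most $\Delta/4$. Let $b_\pm$ be $(\nu\pm\Delta)$-quantiles of $m$. Since $\|X\|=O(D^{-1/2})$, Chebyshev's inequality gives $|b_\pm|+\theta\le B$ for some $B=O(1/D)$ independent of $X$.

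Let $\phi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\theta,\infty)$, and be linear in between. Apply Lemma 10(b) to the functions $\langle X,A\rangle-b$ with $X\in\mathcal X'$ and $|b|\le B$. The offset adds at most $B/\sqrt k$ to the Rademacher average. The uniform deviation is therefore
$$O\Big(\frac{\log^{3/2}(2D)}{\Delta\sqrt k}\Big)+\sqrt{\frac{\log(2/\beta)}{2k}}\le\frac\Delta2$$
when $c_0$ is large. On this event,
$$P_k(m\le b_-)\le P_k\phi(m-b_-)\le\nu-\Delta/4,$$
$$P_k(m\le b_+)\ge P_k\phi(m-b_++\theta)\ge\nu+\Delta/4.$$
So the $\lceil\nu k\rceil$-th smallest public margin lies in $(b_-,b_+]$. The norm $\|h(SX,z)\|$ is strictly decreasing in $m$, and the claim follows. ∎

*Proof of Theorem 8.* Fix a public set satisfying Lemma 15. At $W_0=0$, all gradient norms equal $1/\sqrt2$. Thus $\tau_0$ is accurate and $S_1=\eta/2$. Lemma 11 then gives $\sum_{j<t}\|R_j\|=o(1)S_t$, uniformly for $1\le t\le T$.

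*The iterates stay near $\mathcal X$.* For two classes, $g(W,\tau)=\mathbb E[\varphi(\langle W,A\rangle)A]$, where
$$\varphi(u)=\min\Big(1,\frac{\sqrt2}{\tau(1+e^u)}\Big).$$
This function is non-increasing and 1-Lipschitz. Hence $g(\cdot,\tau)$ is bounded by $G$, is $G^2$-Lipschitz, and generates a non-expansive flow. An Euler step of length $a$ differs from this flow by at most $G^3a^2/2$.

Let $X$ start at $0$ and follow the flow of $g(\cdot,\tau_j)$ on $[S_j,S_{j+1}]$. By non-expansiveness the errors add, so eventually
$$\|W_t-X(S_t)\|\le\eta G^3S_t/2+o(1)S_t\le\eta G^3S_t\qquad(1\le t\le T).$$
The curve $s\mapsto X(sS_t)/S_t$ solves an equation of the kind defining $\mathcal X$. Therefore $W_t/S_t\in\mathcal X'$.

*All thresholds are accurate.* Suppose $\tau_0,\dots,\tau_{t-1}$ are $\Delta$-accurate. By (9), for $j<t$,
$$\langle g_j,V^*/\gamma\rangle\ge\gamma-\chi(\Delta)\ge\gamma/2.$$
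Hence $\|W_t\|/S_t\ge\gamma/2-o(1)\ge\gamma/4$. By Lemma 15, $\tau_t$ is $\Delta$-accurate, which completes the induction.

*The direction.* We have $S_T\to\infty$. Otherwise the weights would stay bounded along a subsequence, and (7) would bound all $a_t$ below, a contradiction. Apply Lemma 13 with $\Lambda=S_T$ and $t^*=T$. By Lemma 12(v) and (6), every limit curve satisfies
$$\tfrac12\tfrac d{ds}\|w-sV^*\|^2\le\chi(\Delta)\,\|w-sV^*\|\quad\text{a.e. on }[0,1].$$
Thus $\|W_T/S_T-V^*\|\le\chi(\Delta)+o(1)$. After normalization, the distance is at most $2\chi(\Delta)/\gamma+o(1)$. Inequality (10) completes the proof. ∎

### B.5 Fixed points

*Proof of Proposition 9.* Let $F(W)$ be the sum of the public and clipped private terms in (1). It is continuous in $W$. Since $\langle W,h\rangle=m/(1+e^m)\le1-m_-/2$,
$$\langle W,F(W)\rangle\le n+k-\tfrac12\sum_jm(W,\tilde z_j)_-.$$
By uniform convergence on the unit sphere, with probability tending to one the last sum is at least a positive multiple of $\|W\|$. Then $F$ points inward on a large sphere, and Brouwer's theorem gives a zero.

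Let $\hat h$ be the public average of $h$. At any zero,
$$\kappa\hat g+\hat h=0,\qquad\kappa=\frac{n\tau}{\sqrt2\,k}.$$
By (9), $\|\hat g\|\ge\gamma-o(1)$, so $\kappa$ is bounded. Hence $\tau\to0$, and $\|W\|\to\infty$ by (7).

Pass to a subsequence on which $W/\|W\|\to U$, $\kappa\to\kappa^*$ and $\hat g\to V$. Lemma 12(iii) gives $V\in\partial\Psi(U)$. Also
$$\hat h\to V_0=\mathbb E[\mathbf 1\{m(U,z)<0\}A].$$
This is nonzero because $\langle U,V_0\rangle<0$, so $\kappa^*>0$. For every $U'$,
$$\kappa^*\Psi(U')-\mathbb E\,m(U',z)_-\le\langle U',\kappa^*V+V_0\rangle=0,$$
with equality at $U'=U$. Thus $U$ maximizes the stated ratio, with value $1/\kappa^*>0$.

In particular $b_\nu(U)>0$ by (5). Then (8) gives
$$b_\nu(W)=(1+o(1))\log(1/\tau)=(1+o(1))\log(n/k).\qquad∎$$
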